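\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[top=0.8in,bottom=0.8in,left=0.8in,right=0.8in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lat}{\mathfrak{L}}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\begin{document}

\title{Smooth Networks and Hilbert's Thirteenth Problem in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fixed-size networks of \cite{SYZ22,MMY24} rest on the Kolmogorov Superposition Theorem, whose building blocks are not smooth. Whether smooth building blocks suffice for analytic targets is the smooth form of Hilbert's thirteenth problem. We show that they do not, in every dimension $d\ge3$ and for every smoothness exponent greater than one. If a $C^\infty$ function of $d$ variables is a finite superposition of $C^{1,\alpha}$ functions of fewer than $d$ variables, where $\alpha>0$, then it satisfies an algebraic partial differential equation on some open set. We give an explicit entire function that satisfies no such equation. We also prove that linear superpositions with fixed continuous weights and fixed $C^1$ inner maps into spaces of dimension less than $d$ are nowhere dense in $C([0,1]^d)$. Both results follow from a structure theorem for linear functional equations on an arbitrary finite family of $C^1$ foliations.
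\end{abstract}

\maketitle

\section{Introduction}

With a suitable activation function, a network of fixed size approximates every function in $C([0,1]^d)$ to any accuracy. This was discovered in \cite{MP99}, and elementary activations with this property were found in \cite{Y21,SYZ22}. Maiti, Michelle, and Yang \cite{MMY24} reduced the number of distinct parameters to $\mathcal O(d)$. More recent work determines the least number of neurons for discontinuous activations \cite{CWW26} and treats Sobolev norms \cite{LYZ26}.

The constructions in \cite{MP99,SYZ22,MMY24} pass from one variable to many through the Kolmogorov Superposition Theorem (KST) \cite{K57}, which gives an exact finite network with continuous nodes. It is natural to hope that a very regular target has an exact network with moderately regular nodes, at least if any size and depth are allowed and each node may have up to $d-1$ inputs.

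Two classical results limit this hope. Hilbert \cite{H02} and Ostrowski \cite{O20} counted derivatives to show that superpositions of analytic or $C^\infty$ functions of fewer variables satisfy algebraic differential equations; see also \cite{FKF20}. The number of derivatives needed grows with the network, so this argument says nothing about nodes of a fixed smoothness. Vitushkin \cite{V54} proved that some $C^r$ function of $d$ variables is not a superposition of $C^s$ functions of $k$ variables if $s\ge1$ and $d/r>k/s$. This says nothing about analytic targets. Kolmogorov conjectured that some analytic functions are not superpositions of continuously differentiable functions of fewer variables; see \cite{VH67,V04}.

The closest earlier results concern linear superpositions $\sum_i p_i\cdot(v_i\circ q_i)$, where $p_i$ and $q_i$ are fixed and only the $v_i$ vary. For continuous $p_i$ and scalar $C^1$ functions $q_i$, Vitushkin and Henkin showed that these form a nowhere dense set which omits an analytic function \cite{V64,VH67}. Fridman \cite{F72} proved nowhere density for $p_i=1$ and $C^2$ maps $q_i$ from $[0,1]^3$ to $\R^2$.

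This paper has two main results. The first (Theorem \ref{thm:main} and Example \ref{ex}) is that, for every $d\ge3$, an explicit entire function of $d$ variables is not a finite superposition of $C^{1,\alpha}$ functions of fewer variables, for any $\alpha>0$ and on any open set. The required smoothness depends neither on the network nor on $d$, and all nodes may depend on the target. This is Kolmogorov's conjecture in every dimension $d\ge3$ with $C^1$ replaced by $C^{1,\alpha}$. We do not reach $\alpha=0$ for general superpositions. The second result (Theorem \ref{thm:linear}) does reach it for linear superpositions, in all dimensions and for inner maps of every rank less than $d$.

The proof eliminates the nodes one at a time, starting from the output, as in Liouville's theory of elementary functions. Each step differentiates an identity between functions that are only H\"older continuous. We show that such an identity always has a formal derivative with H\"older continuous entries. The main work is a generalized inverse for linear functional equations (Theorem \ref{thm:structure}). Gaining regularity by integrating a functional equation is a classical idea \cite{VH67,J05}, and our construction of joins of foliations follows the orbit theorem \cite{S73}. The difficulty here is that ranks can drop on nowhere dense sets of positive measure. We therefore need integral formulas that can be moved off any closed nowhere dense set.

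Section \ref{sec:prelim} introduces the foliations and operators that we use. Section \ref{sec:main} proves the structure theorem and the two main results, and ends with the example.

\section{Preliminaries}\label{sec:prelim}

Fix $0\le\alpha<1$. A function is \emph{regular} if it is locally H\"older continuous with exponent $\alpha$; for $\alpha=0$ this means continuous. A map is $C^{1,\alpha}$ if its first derivatives are regular. All submersions are $C^{1,\alpha}$. To \emph{shrink} an open set is to replace it by a nonempty open subset. We often use the Kuratowski--Ulam theorem: an open dense subset of the domain of a submersion is dense in the fibres over a residual set of points.

A \emph{$C^{1,\alpha}$ superposition} on an open set $W\subseteq\R^d$ is the last term of a finite sequence $g_1,g_2,\dots$ in which $g_1,\dots,g_d$ are the coordinates and
\[
g_j=F_j(g_{i_1},\dots,g_{i_k}),\qquad i_1,\dots,i_k<j,\quad k<d,
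\]
for $j>d$. Each \emph{node} $F_j$ is $C^{1,\alpha}$ on an open set containing the values of its inputs. For $d\ge3$, addition and multiplication are admissible nodes. Thus the definition includes all feedforward and Kolmogorov--Arnold networks with $C^{1,\alpha}$ activations.

The first ingredient closes a family of foliations under joins.

\begin{lemma}\label{lem:join}
Let finitely many submersions $q_i$ from $W$ to Euclidean spaces be given. There are a nonempty open $U\subseteq W$, a finite join-semilattice $\Lat$, and submersions $\pi_\varphi$ of $U$ onto open subsets $Z_\varphi$ of Euclidean spaces, $\varphi\in\Lat$, with the following properties. Each $q_i$ differs from some $\pi_\varphi$ by a diffeomorphism, and $\pi_\psi$ factors through $\pi_\varphi$ if $\varphi\le\psi$. With $T_\varphi=\ker d\pi_\varphi$:
\begin{itemize}
\item[(J1)] Let $\theta(y,t)$ be a submersion into $U$ such that $\partial_t\theta$ has constant rank. If its image contains $T_\varphi+T_\chi$ everywhere, then it contains $T_{\varphi\vee\chi}$.
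\item[(J2)] Let $S\subseteq\Lat$ have join $\tau$. Every nonempty open subset of $U$ contains a nonempty open $X$ with the following property. Any two points of $X$ with the same $\pi_\tau$ are joined by a finite sequence in $X$ whose consecutive points have the same $\pi_\varphi$ for some $\varphi\in S$.
\end{itemize}
\end{lemma}

\begin{proof}
After shrinking, each $q_i$ is a coordinate projection in some chart. Fix a nonempty set $I$ of indices. A \emph{path map} $\Gamma(x,t)$ in an open set $W'$ moves $x$ successively by amounts $t_1,t_2,\dots$ along coordinate lines in the fibres of the $q_i$, $i\in I$, without leaving $W'$. Let $r$ be the largest rank of $\partial_t\Gamma$ among all path maps in $W'$. Shrink $W$ so that $r$ does not depend on $W'\subseteq W$.

Where this rank is attained, keep $r$ of the variables $t_j$ with independent derivatives. Since $\partial_x\Gamma$ is invertible, restricting $x$ to a suitable $(d-r)$-plane makes $\Gamma$ a chart. The slices $x=\text{const}$ are tangent to the fibres of the $q_i$, $i\in I$, since otherwise one more move would raise the rank. Shrink $W$ to this chart, and let $\pi_I$ be the projection whose fibres are the slices. Do this for every $I$.

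Paths stay in the fibres of $\pi_I$. Every open set contains a chart of the above kind, in which the fibres are the slices and any two points of a slice are joined by a path. Shrink so that each inclusion $\ker d\pi_I\subseteq\ker d\pi_{I'}$ holds either on no open set, or everywhere with $\pi_{I'}$ factoring through $\pi_I$. Identifying sets with the same kernel gives $\Lat$, with union as the join.

For (J2), take all points of the given open set that can be joined within it to such a chart. For (J1), a submanifold tangent to the relevant fibres contains all short paths starting on it. Hence the conclusion holds on a dense set, and by constancy of the rank it holds everywhere.
\end{proof}

Fix such a family. A \emph{space} is a countable disjoint union of open subsets of $U$ or of the $Z_\varphi$, called \emph{pieces}. A piece in $Z_\varphi$ has \emph{type} $\varphi$. If all types are $\le\psi$, the space projects to $Z_\psi$, and the fibres are its \emph{$\psi$-leaves}. An \emph{operator over $\psi$}, with \emph{input} space $E$ and \emph{output} space $F$, is a map $T:C(E)\to C(F)$ that is, locally on $F$, a finite sum of terms
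\begin{equation}\label{op}
\int\kappa(y,t)\,h(\theta(y,t))\,dt .
\end{equation}
Here $\kappa$ is regular and has compact support in $t$, locally uniformly in $y$, and $\theta$ is a submersion commuting with the projections to $Z_\psi$. The variable $t$ may be absent. Operators are closed under composition, preserve regular functions, and commute with multiplication by functions on $Z_\psi$. In particular, we may restrict them to the part over any open subset of $Z_\psi$.

An operator is \emph{smoothing} if each $\theta(y,\cdot)$ is a submersion into a leaf. Its composition with any operator over $\psi$, in either order, is smoothing. In coordinates $(z,s)$ on $E$, with $z\in Z_\psi$, a smoothing operator has the form $\int k(y,s)h(z(y),s)\,ds$ with $k$ regular. Approximating $k$ shows that, locally in $z$ and on compact sets, it is a norm limit of smoothing operators of \emph{finite rank},
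\begin{equation}\label{rank}
h\mapsto\sum_{n=1}^N e_n(y)\int\chi_n(s)h(z(y),s)\,ds,\qquad e_n,\chi_n\text{ smooth}.
\end{equation}
If a smoothing operator $K$ acts on the functions on a compact set with norm at most $\frac12$, then $\sum_{j\ge1}K^j$ is smoothing. Indeed, its kernel is obtained by applying $(1-K)^{-1}$ to the kernel of $K$, and the resolvent identity gives regularity in $z$.

We also use an averaging operator $J$. Let $E'\subseteq E$ be open. Near a point of a leaf in which $E'$ is dense, average along the leaves against a smooth probability density supported in a nearby part of $E'$. A partition of unity then gives an operator $J$ with input $E'$ whose output contains every leaf in which $E'$ is dense. Each value $Jh(x)$ is a weighted mean of values of $h$ at points as close to $x$ as we wish. Hence $Jh$ approximates finitely many given continuous functions $h$ within any positive continuous tolerance.

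The second ingredient is the following notion. An operator $T$ over $\psi$ from $E$ to $F$ is \emph{flexible} if it comes with a family of \emph{refinements}, each again a flexible operator from an open subset of $E$ to an open subset of $F$, such that:
\begin{itemize}
\item[(F1)] Given an open $E'\subseteq E$, a compact $M\subseteq F$, finitely many $h\in C(E)$, and $\epsilon>0$, there is a refinement $T'$ from $E'$ to some $F'$ with $|T'h-Th|\le\epsilon$ on $M\cap F'$ for these $h$. On every leaf where $E'$ is dense in $E$, the set $F'$ is dense in $F$.
\item[(F2)] For each compact $M\subseteq F$, there are a compact $M'\subseteq E$ and constants $C_k$ such that every $k$-fold refinement $T'$, from $E'$ to $F'$, satisfies $|T'h|\le C_k\sup_{M'\cap E'}|h|$ on $M\cap F'$.
\end{itemize}
Formally, a flexible operator is a rooted tree of operators. We use four rules.

First, pullbacks and multiplications by regular functions are flexible. So are sums, restrictions of the output, operators assembled from flexible operators on disjoint outputs, and compositions. To refine $T_1T_2$, refine $T_2$ and then refine $T_1$ to the new output of $T_2$. By (F2) for $T_1$, the tolerance for $T_2$ can be fixed in advance.

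Second, any operator $T$ becomes flexible if we take the operators $TJ$ as refinements. For (F2), make the displacements in successive factors $J$ summable and small in proper metrics on the inputs. The substance of Theorem \ref{thm:structure} is that its refinements preserve an exact identity.

Third, an operator flexible over $\psi$ is flexible over every $\tau\ge\psi$, and a dense $E'$ gives a dense $F'$. Both facts follow from Kuratowski--Ulam.

Fourth, if we restrict the output to a subset of $M$, we may replace the input by any open neighbourhood of $M'$. To refine to $E'$, apply (F1) to $E'\cup(E\setminus M')$ and use a cutoff equal to $1$ near $M'$. We call this \emph{localization}.

\section{Main results}\label{sec:main}

A \emph{system} consists of a space $Y$ with pieces $Y_i\subseteq Z_{\varphi(i)}$, a space $X$ with pieces in $U$, and a map $L:C(Y)\to C(X)$ given on each piece of $X$ by a finite sum
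\[
Lv(x)=\sum_i c_i(x)\,v_i(\pi_{\varphi(i)}(x)),\qquad v_i=v|_{Y_i},
\]
with regular coefficients. The $v_i$ are the \emph{unknowns}, and the points $\pi_{\varphi(i)}(x)\in Y_i$ are the \emph{evaluation points} of $x$. Let $S$ be the set of types in $Y$ and $\tau$ its join.

A \emph{generator of type $\psi\le\tau$} is a regular function $V$ on an open subset of $Y$ that vanishes on the pieces of types $\not\le\psi$. The \emph{span} $\G$ of a family of generators consists of the finite sums of terms $V\cdot(g\circ\pi_\psi)$ with $g\in C(Z_\psi)$. We write $v\equiv w$ modulo $\G$ on an open set if, on each compact subset, $v-w$ is a uniform limit of elements of $\G$. A \emph{mode} is a generator defined on an open dense subset of $Y$ and satisfying $LV=0$ wherever this makes sense. The span of a family of modes consists of solutions.

\begin{theorem}\label{thm:structure}
For every system, there are an open dense $Y^\circ\subseteq Y$, a locally finite family of modes on $Y^\circ$, and a flexible operator $Q$ over $\tau$ from $X$ to $Y^\circ$ such that
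\[
v\equiv QLv\quad\text{modulo these modes, for all }v\in C(Y).
\]
The same holds for every iterated refinement of $Q$ on its output. In particular, $LQL=L$ on an open dense subset of $X$.
\end{theorem}

\begin{proof}
Extend the order of $\Lat$ to a linear order. Say that $S'$ precedes $S$ if the first element of their symmetric difference lies in $S$. We use induction on $S$, the empty case being trivial. Let $a$ be the first element of $S$. Leaves are $\tau$-leaves unless stated otherwise.

A \emph{formula} $(Q,K)$ is a flexible operator $(h,v)\mapsto Qh+Kv$, with \emph{$h$-input} in $X$, and with \emph{$v$-input} and output in $Y$. We call $K$ its \emph{remainder}. The formula is \emph{valid} modulo $\G$ if $v\equiv QLv+Kv$ for all $v$, and likewise for all iterated refinements. The composition of two formulas is $(Q_1+K_1Q_2,\,K_1K_2)$. Suppose $\G$ is spanned by modes defined on the outputs, on the $v$-inputs, and at the evaluation points of the $h$-inputs. Applying a valid formula to $w\in\G$ gives $Kw\equiv0$. Hence compositions of such valid formulas are valid.

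\medskip\noindent\emph{Step 1: Substitution.}
Let $b\in S$. Suppose a formula $(Q,K)$ has as output an open dense subset of the pieces of type $b$. Suppose it is valid there modulo a locally finite family consisting of generators of types $>b$ and modes of type $b$ supported on these pieces.

Introduce a new unknown $g$ for each generator $V$ of type $>b$. Let $B$ be the map that replaces the unknowns of type $b$ by $\sum Vg$ and keeps the others. On an open dense subset of $X$, the map $LB$ is a system whose set of types precedes $S$. Let $Q'$ be its operator. Put $Rv=QLv+Kv$ on the pieces of type $b$, and $Rv=0$ elsewhere. On compact sets, $v-Rv$ is a limit of functions $Bv'+w$, with $w$ in the span of the given modes. Therefore
\begin{equation}\label{subst}
v\equiv Rv+BQ'(Lv-LRv)
\end{equation}
on an open dense subset of $Y$, modulo the given modes and the images under $B$ of the modes of $LB$. These are modes of $L$, and \eqref{subst} is a valid formula. If $K=0$, it proves the theorem for $L$.

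\medskip\noindent\emph{Step 2: Reduction to a local statement.}
We claim that the following suffices.
\begin{itemize}
\item[(E)] Every nonempty open subset of $X$ contains a nonempty open $X_1$ on which the type-$a$ part of $L$ is a linear combination of finitely many linear forms $r(v)$ in the unknowns of type $a$, with regular coefficients on $\pi_a(X_1)$. Each form satisfies $r(v)\equiv Q_rLv$ modulo finitely many generators of types $>a$, for a flexible $Q_r$ and all its iterated refinements.
\end{itemize}
Choose countably many sets $X_1$ with dense union, enumerate their forms, and perform Gaussian elimination. We maintain open sets $P_i\subseteq Y_i$ carrying pivot forms $v_i+\sum_{i'<i}\lambda_{i'}v_{i'}$. Each pivot form is locally a regular combination of the given forms. On an open dense subset of its domain, the next form can be reduced locally by the existing pivots until it either vanishes or supplies a new pivot.

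At the end, call $v_i$ free on the interior of $Y_i\setminus P_i$. The change to pivot forms and free unknowns is triangular, so it has a locally finite inverse on an open dense set. The columns of the inverse that belong to free unknowns are modes of type $a$, because each given form is a combination of pivot forms on a dense set. Apply (E) to the pivot forms on disjoint open sets with dense union. This gives the hypothesis of Step 1 with $K=0$, and proves the claim. The same argument shows that (E) without flexibility implies the theorem without flexibility.

\medskip\noindent\emph{Step 3: Reduced systems.}
To prove (E), we may assume that $X$ is a single piece, that there are finitely many unknowns, and that $Y_i=\pi_{\varphi(i)}(X)$. Suppose that on some open set there is a mode $V$ of type $\varphi$ with a nonvanishing component $V_i$ of type $\varphi$. The substitution $v\mapsto v-Vv_i/V_i$ preserves $Lv$ and removes $v_i$. After finitely many such steps we reach a \emph{reduced} system, in which this happens on no open set.

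Its unknowns of type $a$ are linear forms in the original unknowns of type $a$, plus terms of types $>a$. These forms generate the type-$a$ part of $L$. So it suffices to find, for the reduced system, a valid formula $(Q,0)$ for the unknowns of type $a$ on some nonempty open set, modulo finitely many generators of types $>a$. If a type has disappeared, induction gives this. We assume from now on that $L$ is reduced.

If $S=\{a\}$, the coefficient vectors $(c_i(x))_i$ span the whole space along some fibre. Otherwise, near a fibre of maximal rank, they would have a regular annihilator, contrary to reducedness. Integration along the fibres thus gives $Q$ with $QL=1$ on an open set. Its refinements are $(QJL)^{-1}QJ$, on the set where the matrix $QJL$ is within distance less than $\frac12$ of the identity. This settles the case $S=\{a\}$.

Let $a<\tau$, and shrink $X$ as in (J2). For $\psi<\tau$, let $L_\psi$ be the part of $L$ with types $\le\psi$. Induction gives an operator $Q_\psi$, flexible over $\psi$, and modes. Let $\G_<$ be the span of these modes for all $\psi<\tau$. After refinement, the $Q_\psi$ have a common open dense input $X^\circ$, on which all these modes are solutions. Choose an open dense $Y^\circ$ on which all the modes and all the relevant $Q_\psi h$ are defined. We obtain the valid \emph{$\psi$-formula}
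\[
v\equiv Q_\psi Lv-Q_\psi(L-L_\psi)v\ \text{ on types }\le\psi,\qquad v=v\ \text{ on the other types}.
\]

\medskip\noindent\emph{Step 4: Histories.}
A \emph{history} for a word in the letters $\psi<\tau$ starts with type $a$ at a \emph{root} $y\in\pi_a(X)$. When the $j$th letter $\psi$ is read, nothing happens unless the current type is $\le\psi$. In that case, we choose $x_j\in X$ in the $\psi$-leaf of the current position, and a new type $b\in S$ with $b\not\le\psi$. The new position is $\pi_b(x_j)$.

For fixed choices of types, the histories form a manifold, on which the root, the points $x_j$, and the position are submersions. Let $N$ be the image of the differential of the position when the root is fixed. If $\varphi$ is the current type, put $m=\dim N+\dim T_\varphi$. A history is \emph{generic} if $m$ is locally constant at it and at all its initial segments. Generic histories form an open dense set. A history is \emph{$\psi$-full} if $\varphi\le\psi$ and $N$ contains the tangent space of the $\psi$-leaf.

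Define words $w_\psi$ recursively. A \emph{pass} is a concatenation of the words $w_\chi\chi$ over all $\chi<\psi$, and $w_\psi$ consists of $(d+1)|\Lat|$ passes. We claim that a generic history that has just read $w_\psi$ is $\psi$-full if its type is $\le\psi$.

Its type is then $\le\psi$ throughout $w_\psi$. By induction, every letter $\chi$ that acts is read by a $\chi$-full history. With the root fixed, the point $x_j$ therefore has rank $m$, and $m$ cannot decrease. It stays the same only if the image of the differential of $x_j$ contains $T_b$. Since $m\le d$, there are $|\Lat|$ consecutive passes during which $m$ is constant.

During these passes, if all nearby histories are $\xi$-full, an acting letter $\chi$ with new type $b$ makes them $(\xi\vee\chi\vee b)$-full, by (J1). Start with $\xi$ equal to the current type. While $\xi<\psi$, each pass contains the letter $\xi$, so it increases $\xi$ strictly. This proves the claim.

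\medskip\noindent\emph{Step 5: Sweeps.}
Write $w_\tau=\psi_1\cdots\psi_l$. Consider a composition of $\psi_j$-formulas, with the $\psi_1$-formula outermost. Its $j$th factor uses an iterated refinement or localization $Q_j$ of $Q_{\psi_j}$, with input $E_j$. We call it a \emph{sweep}, with output an open set of roots, if all histories with these roots and with $x_j\in E_j$ are generic, have their positions in the outputs of the $Q_j$ that act on them, and end in the $v$-input. Here a position is counted in every piece of its type, and leaves visited by no history are discarded.

The remainder of a sweep is smoothing. Indeed, each of its terms \eqref{op} describes a family of histories. By fullness and induction on $j$, the image of $\partial_t\theta$ is the space $N$ of the history. At the end the history is $\tau$-full.

Sweeps have the following stronger form of flexibility.
\begin{itemize}
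\item[(S)] Refine a sweep, or an initial part of one, to open inputs $E_j'\subseteq E_j$ and an open $v$-input $I$. A root $y$ remains in the output if each of the conditions $x_j\in E_j'$, and the condition of ending in $I$, holds for a dense set of histories with root $y$.
\end{itemize}
To see this, put $I_l=I$ and work backwards. Refine $Q_j$ to the set $E_j''$ of points of $E_j'$ whose evaluation points of types $\not\le\psi_j$ lie in $I_j$. Let $I_{j-1}$ be the new output on types $\le\psi_j$, and $I_j$ on the other types.

Suppose a dense set of histories of length $j$ with root $y$ end in $I_j$. By Kuratowski--Ulam, $E_j''$ is dense in $E_j$ on the $\psi_j$-leaf of a residual set of those histories of length $j-1$ on which $\psi_j$ acts. By (F1), $I_{j-1}$ is dense in the old output on these leaves. By fullness, a dense set of histories of length $j-1$ end in $I_{j-1}$. For $j=1$ this gives (S). In particular, by $\tau$-fullness, refining only the $v$-input preserves the \emph{entire} output on every leaf where the new $v$-input is dense.

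We now show that a sweep exists. Choose $y$ so that, among the histories with root $y$ of each length, those that are generic and stay in $X^\circ$ and $Y^\circ$ are dense. We choose $Q_1,Q_2,\dots$ with relatively compact inputs so that the histories with root $y$ through the closures $\overline E_j$ satisfy:
\begin{itemize}
\item[(a)] they are generic, and their positions lie in the required outputs;
\item[(b)] two histories with the same point $x_j$ have the same $m$ just before the $j$th letter.
\end{itemize}
Locally, the points $x_j$ fill an $m$-dimensional submanifold, which we call a \emph{sheet}. Call a compact set of such points \emph{thin} if, for each $k$, its part reached with $m=k$ is a finite union of compact nowhere dense subsets of $k$-dimensional sheets. By (b) and invariance of domain, the histories avoiding a thin set are dense. So (S) and localization let us remove a thin set from $\overline E_j$ while keeping $y$. Note that (S) uses genericity only before the last letter.

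Suppose $Q_1,\dots,Q_{j-1}$ have been chosen. By (S), we may assume that the positions lie in $Y^\circ$. The $\psi_j$-leaves of the positions with $m=k$ on which $\psi_j$ acts lie in finitely many compact pieces of submanifolds of $Z_{\psi_j}$, and the map to $Z_{\psi_j}$ has rank $k-\dim T_{\psi_j}$. Consider the histories that share this leaf with a history of smaller $m$. Their last chosen points $x_i$ therefore form thin sets. Removing these gives (b) for $j$.

Let $Q_j$ be $Q_{\psi_j}$, localized near the positions. The next value of $m$ is determined by the new type and the tangent space of the sheet at $x_j$. By the constant rank theorem, it is locally a function of the root and $x_j$. Hence the nongeneric histories with root $y$ are locally the preimage of a closed subset of the sheet, which is nowhere dense by the choice of $y$. Removing this thin set gives (a). Finally, compactness extends (a) to all roots near $y$.

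Fix a sweep, and a box $\Omega$, in coordinates adapted to $Z_a\to Z_\tau$, whose closure lies in its output.

\medskip\noindent\emph{Step 6: Propagation.}
On $\Omega$, the space $\G_<$ has finitely many generators $V_i$. Their types are $>a$, since $L$ is reduced. The map $Hg=\sum V_ig_i$, pulled back by $\pi_a$, is a system to which induction applies. With its operator $Q_H$, we obtain an operator $\mathcal D=1-HQ_H$ from $\Omega$ to an open dense $\Omega_1\subseteq\Omega$ such that
\begin{equation}\label{D}
\mathcal Dw=0\quad(w\in\G_<),\qquad \mathcal Dv\equiv v\ \text{ modulo }\G_<.
\end{equation}
Restrict everything to the part over $\pi_\tau(\Omega_1)$.

Call a point of $\pi_b(X)$, $b\in S$, \emph{known} if near it the unknowns of type $b$ have a formula with $v$-input $\Omega_1$ that is valid modulo finitely many generators of types $>b$. Points of $\Omega_1$ are known. Apply Step 1 over a neighbourhood of a known point. By reducedness, modes of type $c$ vanish on the pieces of type $c$. So, for every $c\in S$, known points are dense in the $\pi_c$-image of this part of $X$.

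It follows that the set of $x\in X$ such that known points are dense near $\pi_b(x)$ does not depend on $b$. This set is a union of $b$-leaves for every $b\in S$, and it contains $\pi_a^{-1}(\Omega_1)$. By (J2), it equals $X$. Now apply Step 1 on disjoint known open sets with dense union in $\pi_a(X)$. We obtain a formula $\mathsf P=(Q_P,K_P)$ with $v$-input $\Omega_1$ and open dense output $Y_P\subseteq Y^\circ$. It is valid modulo the span $\G_P$ of a locally finite family of modes. After refinement, its $h$-input lies in $X^\circ$.

Refine each $Q_\psi$ to the open dense set where the modes of $\G_P$ are solutions. This shows that the span of those of types $<\tau$ is $\equiv0$ modulo $\G_<$ on an open dense set. Restrict $Y_P$ to that set.

\medskip\noindent\emph{Step 7: An exact formula without flexibility.}
Choose $z_0\in Z_\tau$ such that $Y_P$ is dense in its nonempty leaf. By (S), we can refine the sweep to a sweep $(Q_R,K_R)$ with $v$-input in $Y_P$, whose output contains $\overline\Omega$ over a neighbourhood of $z_0$. Work over this neighbourhood.

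Apply $\mathsf P$ to $v-w$, where $w\in\G_<$ and $v-w=\mathcal Dv$ on the relevant compact subset of $\Omega_1$. Then apply the sweep. On $\overline\Omega$ we get
\[
(1-K)v\equiv QLv,\qquad K=K_RK_P\mathcal D,\quad Q=Q_R+K_RQ_P.
\]
This holds modulo $\G_<$ and finitely many generators $K_RV$ of type $\tau$. The operator $K$ is smoothing, and it annihilates $\G_<$ by \eqref{D}.

Write $K=K_s+\Pi$, where $\|K_s\|\le\frac12$ and $\Pi$ has the form \eqref{rank}. For $w\in\G_<$ we have
\[
(1-K_s)^{-1}w=w-(1-K_s)^{-1}\Pi w.
\]
Hence $v\equiv(1-K_s)^{-1}QLv$ modulo $\G_<$ and finitely many generators of type $\tau$. This proves (E) without flexibility. By Step 2, the theorem without flexibility now holds for all systems with set of types $S$.

Apply it to $L$ on the set of $x$ whose evaluation points lie in $Y_P$. We get an operator $Q_0$ with $v\equiv Q_0Lv$ modulo a span $\G_0$ of modes. Put $\G=\G_<+\G_P+\G_0$. Let $Y^*\subseteq Y_P$ be an open dense set on which $Q_0h$ and all these modes are defined. Let $X^*$ consist of the points of $X^\circ$ with evaluation points in $Y^*$. Congruences are now modulo $\G$.

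\medskip\noindent\emph{Step 8: Loops.}
Let $(Q,K)$ be a sweep, and let $A,G$ be smoothing operators with $Gv\equiv0$ for all $v$. We call
\[
(Q+A,\ K-AL-G)
\]
a \emph{corrected sweep}. It is refined by refining the sweep and replacing $A,G$ by $AJ,GJ$, where the input of $AJ$ has its evaluation points in the new $v$-input. This preserves validity.

A \emph{loop} is a finite composition of blocks. Each block is a sweep, possibly corrected, composed with $\mathsf P$ or an iterated refinement of $\mathsf P$. Loops are flexible and have smoothing remainders. By (S) and the construction of $J$:
\begin{itemize}
\item[(L)] Refining only the $v$-input of a loop preserves its entire output on every leaf where the new $v$-input is dense in the old one.
\end{itemize}
A loop is valid if its factors have $h$-inputs in $X^*$, and $v$-inputs and outputs in $Y^*$. It is \emph{closed} over an open subset of $Z_\tau$ if, over each compact part of that set, its $v$-input $D_0$ has compact closure in its output $D$. It is \emph{contracting} if, in addition, its remainder has norm at most $\frac12$ on $D_0$.

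Here is the key construction. Let $\Lambda$ be a closed loop, and let $\Gamma$ be a loop with the same $D$ and $D_0$. Let $E'$ be an open subset of the $h$-input that is dense in it on the leaf of $z_0$. All compact sets below are taken over a small neighbourhood of $z_0$.
\begin{enumerate}
\item Refine $\Lambda\Lambda$ to the $h$-input $E'$, obtaining $\Lambda_1\Lambda_2$ with output $D_1$.
\item Refine $\Lambda$ to the $v$-input $D_1\cap D_0$, obtaining $\Lambda_3$. By (L), its output contains $\overline D_0$. Let $M_1\subseteq D_1\cap D_0$ be the compact set given by (F2) for $\Lambda_3$ and $\overline D_0$. Let $M_2$ be the one for $\Lambda_1$ and $M_1$.
\item Refine $\Gamma\Lambda_3$ to the $h$-input $E'$, obtaining $\Lambda_4$ with output $D'$.
\item Refine $\Lambda_2$ to the $v$-input $D'\cap D_0$, obtaining $\Lambda_5$. By (L), its output contains $M_2$.
\end{enumerate}
After localization, $\Lambda'=\Lambda_4\Lambda_1\Lambda_5$ is closed near $z_0$ and has $h$-input $E'$. Its output $D'$ is dense in $D$ on each nearby leaf where $E'$ is dense. In (1) and (3), we may also restrict the outputs of all factors to a prescribed open set that is dense in them on the leaf of $z_0$.

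We need two estimates. First, suppose $\|K_\Gamma\|\le\delta$ on $\overline D_0$. Approximate $K_{\Lambda_1}$ on $M_1$ by an operator \eqref{rank}, and include its functions $e_n$ among the test functions in (3). The bounds for $\Lambda_4$ and $\Lambda_5$ are known in advance from (F2), and all operators commute with functions of $z$. Thus we can arrange
\begin{equation}\label{contr}
\|K_{\Lambda'}\|\le\delta C^3+\tfrac14\quad\text{on }D'\cap\overline D_0,
\end{equation}
where $C$ bounds the onefold and twofold refinements of $\Lambda$ on $\overline D_0$.

Second, let finitely many pairs $(h,r)$ be given such that both $\Lambda$ and $\Gamma$ send $(h,r)$ to $r$. Let $M\subseteq D$ be compact. Use these pairs as test functions: on $\overline D_0$ in (1) and (2), on $M\cup\overline D_0$ in (3), and on $M_2$ in (4). Then $\Lambda'(h,r)$ is as close to $r$ as we wish on $D'\cap(M\cup\overline D_0)$.

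\medskip\noindent\emph{Step 9: A flexible exact formula.}
The loop $\Lambda_0=(Q_R,K_R)\mathsf P$ is closed. Choose $z_0$ anew so that $X^*$ and $Y^*$ are dense in its leaf. Refine the sweep to the inputs $X^*$ and $Y^*$, restrict its output to $Y^*$, and call the result $(Q_*,K_*)$. Correct it with
\[
A=K_*Q_0,\qquad G=K_*(1-Q_0L).
\]
This is allowed, since $(1-Q_0L)v\equiv0$ and $K_*$ preserves this congruence. The resulting corrected sweep $\mathsf Z$ has $v$-input $Y_P$ and remainder zero.

Apply Step 8 with $\Gamma=\Lambda=\Lambda_0$ and $E'=X^*$, restricting the outputs to $Y^*$ and the outputs of the loops to that of $\mathsf Z$. We get a valid closed loop $\Lambda_*$ with output $D_*$. Let $\Lambda_0'$ be a refinement of $\Lambda_0$ to the $v$-input $D_*\cap\Omega_1$. Apply Step 8 again, with the same restrictions, to $\Lambda=\Lambda_*$ and $\Gamma=\mathsf Z\mathsf P\Lambda_0'\Lambda_*$ on $D_*$. Now $\delta=0$, so \eqref{contr} gives a valid contracting loop.

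For any valid contracting loop $\Lambda$, put
\[
Q^\Lambda=\sum_{j\ge0}K_\Lambda^jQ_\Lambda .
\]
This is an operator, and iterating $\Lambda$ gives $v\equiv Q^\Lambda Lv$. It remains to define its refinements.

Given the data in (F1), note that $r=Q^\Lambda h$ satisfies $\Lambda(h,r)=r$. For each leaf on which $E'$ is dense, apply Step 8 with $\Gamma=\Lambda^p$, where $2^{-p}C^3\le\frac14$. Over a neighbourhood of that leaf, this gives a valid contracting loop $\Lambda'$ with $h$-input $E'$. By the second estimate and the contraction, $Q^{\Lambda'}h$ is as close to $Q^\Lambda h$ as required.

Combine the $Q^{\Lambda'}$ by a smooth locally finite partition of unity $\rho_i(z)$ on the union of these neighbourhoods. As output, take the points that lie in the $i$th output whenever $z\in\operatorname{supp}\rho_i$. This set is open and satisfies (F1). The combination is exact modulo $\G$, and it is refined by refining its terms.

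Finally, work over a relatively compact range of $z$. By induction on $k$, the loops used in a $k$-fold refinement are compositions of boundedly many refinements of $\Lambda$, each of bounded order. Together with the contraction, this gives (F2). On a relatively compact part of the output, $\G$ has finitely many generators, of types $>a$ by reducedness. This proves (E), and hence the theorem.
\end{proof}

\begin{remark}\label{rem:closure}
\normalfont
Steps 1 and 2 construct the modes from the forms and generators in (E), using only restrictions, pullbacks, and arithmetic operations. Statement (E) concerns a single equation on an open set. Consider regular functions on rational balls in $U$ and in the $Z_\varphi$. Every countable family of them lies in a countable family $\mathcal U$ that is closed under these operations and contains, for each equation with coefficients in $\mathcal U$, one choice of the data in (E). For a system with coefficients in $\mathcal U$, the modes can then be chosen to belong locally to $\mathcal U$ on an open dense set.
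\end{remark}

The case $\alpha=0$ gives our result on linear superpositions.

\begin{theorem}\label{thm:linear}
Let $p_1,\dots,p_N\in C([0,1]^d)$, and let $q_i:[0,1]^d\to\R^{k_i}$ be $C^1$ maps with $k_i<d$. Some nonzero finite signed measure on $[0,1]^d$ annihilates all functions $\sum_ip_i\cdot(v_i\circ q_i)$ with continuous $v_i$. Hence these functions form a nowhere dense set, whose closure omits a monomial.
\end{theorem}

\begin{proof}
On some open set, each $q_i$ has constant rank and factors through a submersion of rank less than $d$. Lemma \ref{lem:join} and Theorem \ref{thm:structure} give $LQL=L$ near a point $x_0$, where $L$ is the corresponding system. For $x$ near $x_0$, the measure $h\mapsto h(x)-LQh(x)$ annihilates the range of $L$.

Suppose all these measures vanish. Choose a covector $\xi$ that annihilates no $T_{\varphi(i)}$ near $x_0$, and a cutoff $\chi\ge0$ supported there with $\int\chi>0$. Put $h_\lambda(x)=\cos(\lambda\,\xi\cdot x)$. The functions $Qh_\lambda$ are locally uniformly bounded. The Riemann--Lebesgue lemma along the fibres gives $\int\chi h_\lambda\,LQh_\lambda\to0$. This contradicts $\int\chi h_\lambda^2\to\frac12\int\chi$.
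\end{proof}

Next we show that nonlinear identities have formal derivatives. This is the only place where $\alpha>0$ is needed.

\begin{lemma}\label{lem:derivative}
Let $\alpha>0$. Suppose that regular functions $u_i$ on $Z_{\varphi(i)}$ satisfy finitely many identities $P\bigl(x,(u_i\circ\pi_{\varphi(i)})_i\bigr)=0$ on $U$, where each $P$ is a polynomial in the $u_i$ with $C^\infty$ coefficients. Then there are regular covector fields $p_i$ on open subsets of $Z_{\varphi(i)}$ such that, on a nonempty open subset of $U$ and for each $P$,
\begin{equation}\label{formal}
d_xP(x,u)+\sum_i\frac{\partial P}{\partial u_i}(x,u)\,\pi_{\varphi(i)}^*p_i=0 .
\end{equation}
\end{lemma}

\begin{proof}
Take $\mathcal U$ as in Remark \ref{rem:closure}, containing the restrictions of the $u_i$ and of the coefficients. Regard all its members on the $Z_\varphi$ as one function $u$ on the disjoint union $Y$ of their domains. Collect all polynomial identities among them on rational balls of $U$, with coefficients in the $\mathbb Q$-algebra generated by the given coefficients. Write these countably many identities as $P(u)=0$.

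Let $L$ be the linearization of $P$ at $u$, and write \eqref{formal} for this collection as $d_xP(u)+L'_up=0$. Theorem \ref{thm:structure} applies to both $L$ and $L'_u$.

We consider families depending on $\rho\to0$. Each estimate below is meant locally uniformly on an open dense set independent of $\rho$. By flexibility, our operators can be applied to such estimates. For either system we have the following two facts.
\begin{itemize}
\item[(i)] If $v=O(\rho^t)$ and $Lv=O(\rho^s)$ with $s\ge t$, then $v=\sum_jg_jV_j+O(\rho^s)$. Here the $V_j$ are the modes, and $g_j=O(\rho^t)$ is a function of the type of $V_j$.
\item[(ii)] If $h=Lv+O(\rho^s)$, then $h-LQh=O(\rho^s)$.
\end{itemize}
Fact (ii) follows from $LQL=L$. For (i), apply Theorem \ref{thm:structure} also to $Hg=\sum g_jV_j$. Since $v-QLv$ lies in the closure of the range of $H$, it equals $HQ_H(v-QLv)$ on an open dense set.

\emph{A family of approximate solutions.} A mode of $L$ assigns to each member $f$ of $\mathcal U$ on a $Z_\varphi$ a function $\delta_jf$ of the same type. By Remark \ref{rem:closure}, $\delta_jf$ belongs locally to $\mathcal U$ on an open dense set. Since the mode satisfies all linearized identities, $\delta_j$ is a derivation of the germs that annihilates the smooth coefficients. Thus the $\delta_j$ can be iterated.

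Fix $s_0\ge2(1+\alpha)/\alpha$ and an integer $N\ge s_0/\alpha$. Put
\[
G_gf=\sum_{k=0}^N\frac1{k!}\sum_{j_1,\dots,j_k}g_{j_1}\cdots g_{j_k}\,\delta_{j_1}\cdots\delta_{j_k}f .
\]
This sum is locally finite on an open dense set. If $f$ has type $\varphi$, only modes of types $\ge\varphi$ contribute. So $G_gf$ has type $\varphi$ when each $g_j$ has the type of its mode. The exponential of a derivation is a formal homomorphism. Hence the coefficients of $P(G_g)$ of degree at most $N$ in $g$ vanish, and they are locally identities in our collection. In particular, $P(G_g)=O(\rho^{s_0+\alpha})$ if $g=O(\rho^\alpha)$.

For $\alpha\le s\le s_0$, we claim that
\begin{equation}\label{near}
\sigma=u+O(\rho^\alpha),\quad P(\sigma)=O(\rho^s)\quad\Longrightarrow\quad \sigma=G_g+O(\rho^s)\ \text{ for some }g=O(\rho^\alpha).
\end{equation}
Start with $g=0$. If $\sigma-G_g=O(\rho^t)$ with $\alpha\le t<s$, then $L(\sigma-G_g)=O(\rho^{t'})$, where $t'=\min(s,t+\alpha)$. By (i), we can change $g$ by $O(\rho^t)$ so that $\sigma-G_g=O(\rho^{t'})$. Finitely many steps give \eqref{near}.

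\emph{Differentiable approximate solutions.} Call a family \emph{tame} if $|\sigma|+\rho|\nabla\sigma|+\rho^{1+\alpha}[\nabla\sigma]_\alpha$ is locally bounded. Let $\sigma$ be the mollification of $u$ at scale $\rho$. It is tame, and both $\sigma-u$ and $P(\sigma)$ are $O(\rho^\alpha)$.

Suppose $P(\sigma)=O(\rho^s)$ with $s<s_0$. By \eqref{near}, $P(\sigma)=L(\sigma-G_g)+O(\rho^{s+\alpha})$. Obtain $Q_\rho$ from $Q$ by mollifying the kernels in \eqref{op} at scale $\rho$. Then $Q_\rho-Q=O(\rho^\alpha)$, and $Q_\rho$ preserves tame families. By (ii), the tame family $\sigma'=\sigma-Q_\rho P(\sigma)$ satisfies
\[
P(\sigma')=P(\sigma)-LQP(\sigma)+O(\rho^{s+\alpha})=O(\rho^{s+\alpha}).
\]
After finitely many steps, we have a tame $\sigma=G_g+O(\rho^{s_0})$ with $P(\sigma)=O(\rho^{s_0})$. Interpolation with the tame bound gives $\nabla[P(\sigma)]=O(\rho)$. Therefore $p=d\sigma=O(\rho^{-1})$ satisfies
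\begin{equation}\label{approx}
d_xP(u)+L'_\sigma p=O(\rho^\alpha).
\end{equation}

\emph{Removing the unbounded part.} Suppose \eqref{approx} holds with $p=O(\rho^{-t})$, where $0<t\le1$. Then $L'_up=O(1+\rho^{\alpha-t})$. By (i),
\[
p=\sum_k\gamma_k\Delta_k+O(1+\rho^{\alpha-t}),\qquad\gamma_k=O(\rho^{-t}),
\]
where the $\Delta_k$ are the modes of $L'_u$. Each $\Delta_k$ is a derivation with values in covector fields. Define $\Delta_kG_g$ by applying it to the coefficients $\delta_{j_1}\cdots\delta_{j_r}f$, treating the $g_j$ as constants.

Applying $\Delta_k$ to the vanishing coefficients of $P(G_g)$ gives $L'_\sigma(\Delta_kG_g)=O(\rho^{s_0})$. Also, $\Delta_kG_g=\Delta_k+O(\rho^\alpha)$, and it vanishes on all types that are not $\le$ the type of $\Delta_k$. Thus $p-\sum_k\gamma_k\Delta_kG_g$ is again a family of covector fields on $Y$. It satisfies \eqref{approx} and is $O(1+\rho^{\alpha-t})$.

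After finitely many steps, $p$ is bounded, so $h:=-d_xP(u)=L'_up+O(\rho^\alpha)$. Let $Q'$ be the operator for $L'_u$. By (ii), $h=L'_uQ'h$ on an open dense set. Since $Q'h$ is regular, this proves the lemma.
\end{proof}

We can now prove the result on general superpositions.

\begin{theorem}\label{thm:main}
Let $\alpha>0$, and let $f\in C^\infty(W)$ be a $C^{1,\alpha}$ superposition on a nonempty open set $W\subseteq\R^d$. Then there is a nonzero polynomial $P$ with real coefficients, in finitely many variables $J_\beta$, such that $P\bigl((\partial^\beta f)_\beta\bigr)=0$ on a nonempty open subset of $W$.
\end{theorem}

\begin{proof}
Shrink $W$ so that the inputs of each node form a map of constant rank. After further shrinking, each nonconstant node computes a $C^{1,\alpha}$ function of a submersion formed by some of its inputs. List these submersions in order as $q_1,\dots,q_n$. Their ranks are less than $d$.

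On any open subset of $W$, let $\mathcal R_a$ be the ring generated by the constants and the functions $u\circ q_b$, with $b\le a$ and $u$ regular. By the chain rule, the entries of $dq_a$ lie in $\mathcal R_{a-1}$, and $\partial_1f\in\mathcal R_n$. So the derivatives of $f$ satisfy a nontrivial polynomial relation over $\mathcal R_n$. Let $a$ be the least index for which there is such a relation over $\mathcal R_a$ on some open set. We must show that $a=0$.

Suppose $a>0$, and write the relation as
\[
P=\sum_{k=1}^r(u_k\circ q_a)\,C_k,\qquad C_k\in\mathcal R_{a-1}[J],
\]
with $r$ minimal over all relations and open sets. Shrink so that some coefficient of $P$ vanishes nowhere. Only finitely many functions $u\circ q_b$ occur. By the Hilbert basis theorem, we can shrink so that their ideal of polynomial identities is the same on every open subset. They then generate an integral domain, with fraction field $\Bbbk$.

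By Cramer's rule, after shrinking there is a nonvanishing vector field $\xi$ with $dq_a\,\xi=0$ and components in $\mathcal R_{a-1}$. Apply Lemmas \ref{lem:join} and \ref{lem:derivative} to generators of the ideal and to the identity $P((\partial^\beta f)_\beta)=0$. Evaluate \eqref{formal} on $\xi$. This defines a derivation $D$ on $\Bbbk$, with values in functions continuous on open dense sets, such that
\[
D(u\circ q_b)\in\mathcal R_{a-1}\quad(b<a),\qquad D(u_k\circ q_a)=0 .
\]
Extend it by $DJ_\beta=\sum_i\xi_iJ_{\beta+e_i}$. By \eqref{formal}, $DP$ also vanishes at the derivatives of $f$. Hence so does
\[
C_r\,DP-P\,DC_r=\sum_{k<r}(u_k\circ q_a)\,(C_r\,DC_k-C_k\,DC_r).
\]
By minimality of $r$, this is the zero polynomial, and $C_r\ne0$. Thus $R=P/C_r\in\Bbbk(J)$ satisfies $DR=0$.

Suppose $R$ depends on some $J_\beta$. Take the lexicographically largest such $\beta$, and the lexicographically largest $e_i$ with $\xi_i\not\equiv0$. The variable $J_{\beta+e_i}$ occurs in $DR$ only in the nonzero term $\xi_iJ_{\beta+e_i}\,\partial R/\partial J_\beta$, a contradiction.

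Therefore $R$ is a nonzero element of $\Bbbk$, and $C_r$ vanishes at the derivatives of $f$. This is a nontrivial relation over $\mathcal R_{a-1}$, contrary to the choice of $a$.
\end{proof}

Finally, we exhibit a function that satisfies no such equation. The argument is the classical one for series with gaps \cite{O20,LR86}.

\begin{example}\label{ex}
\normalfont
Let $d\ge3$. For $k\ge1$, let $\kappa_k=(2^k,2^{2^k},\dots)$ have $d$ entries, each equal to $2$ raised to the preceding one. The function
\[
\Phi(x)=\sum_{k\ge1}\frac{x^{\kappa_k}}{|\kappa_k|!}
\]
is entire. Suppose it satisfies an algebraic differential equation on an open set, and hence everywhere. With $\vartheta_i=x_i\partial_i$, we can rewrite the equation as $P(x,(\vartheta^\beta\Phi)_\beta)=0$ for a nonzero polynomial $P$. Choose $P$ of least degree in the $J_\beta$.

The power series obtained by evaluating $\partial P/\partial J_\beta$ at $\Phi$ are then not all zero. Choose $\gamma$ so that their coefficients $c_\beta$ at $x^\gamma$ are not all zero. Expand $P$ about the sum of the first $k-1$ terms of $\Phi$. Since $|\kappa_{k+1}|/|\kappa_k|\to\infty$, the coefficient of $x^{\gamma+\kappa_k}$ gives
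\[
\sum_\beta c_\beta\,\kappa_k^\beta=0\qquad\text{for all large }k .
\]
This is impossible, because distinct monomials $\kappa_k^\beta$ have distinct orders of growth. By Theorem \ref{thm:main}, $\Phi$ is not a $C^{1,\alpha}$ superposition on any open set, for any $\alpha>0$.
\end{example}

This has a direct consequence for networks of fixed size. Fix $\alpha>0$, $M\ge1$, and any finite architecture whose nodes have fewer than $d$ inputs. Let the nodes range over all functions on cubes $[-M,M]^k$ with $C^{1,\alpha}$ norm at most $M$. By the Arzel\`a--Ascoli theorem, the resulting networks form a compact subset of $C([0,1]^d)$. This set omits $\Phi$, so it lies at a positive distance from $\Phi$. KST represents $\Phi$ exactly with continuous nodes, but any fixed architecture that approximates $\Phi$ to arbitrary accuracy must let the $C^{1,\alpha}$ norms of its nodes grow without bound.

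\end{document}
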